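# Sharp Rates for Additive Adjustment using Randomly Rotated Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-trained representations are increasingly used to adjust for confounding, but their coordinate system is arbitrary. Schulte, Rügamer and Nagler (2025) showed that a generic change of coordinates destroys additivity, and argued that this rules out fast rates for axis-aligned learners. We determine how far their non-invariance result can be strengthened under their own manifold hypothesis. Let the features lie on a smooth $k$-dimensional manifold in $\mathbb R^d$ and be randomly rotated. For $r<k$, we show that the worst-case distance from an $s$-smooth function to the sums of functions of $r$ coordinates is $d^{-rs/(k-r)+o(1)}$. For polynomially bounded components, this holds on every manifold of bounded geometry. On a sphere, a function of a single original coordinate is already a worst case. As a consequence, additive least squares attains the intrinsic minimax exponent once $d$ is large enough. In particular, double machine learning with decision stumps is valid when $s>k/2$ and $d\ge\sqrt n$.

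## 1. Introduction

Estimating an average treatment effect (ATE) from observational data requires adjustment for confounders. When these are recorded in images or text, one can adjust for the features $Z\in\mathbb R^d$ of a pre-trained network. Double machine learning (DML; Chernozhukov et al., 2018) then yields valid inference if the outcome regression and the propensity score are learned fast enough.

**Arbitrary Coordinates as an Obstacle.** Schulte et al. (2025) observe that $Z$ is identified only up to invertible linear transformations (ILTs). Their Lemma 4.2 shows that almost every ILT makes a nonlinear additive function non-additive. They therefore set additive and tree-based learners aside, and build their theory on neural networks and low intrinsic dimension.

The lemma is qualitative, whereas convergence rates depend on the *distance* to the additive functions. On a low-dimensional manifold, $d$ coordinates are highly redundant, and this distance may be small.

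**Problem Setup.** Let $Z$ lie on a manifold of dimension $k\ge2$. The analyst sees $QZ$, where $Q=\sqrt d\,U$ and $U$ is a Haar-distributed orthogonal matrix independent of the data. The factor $\sqrt d$ only fixes the units. For $1\le r<k$, the interaction model of order $r$ is
$$
\mathcal A_r=\Big\{z\mapsto\sum_{S\subset\{1,\dots,d\},\,|S|=r}f_S\big((Qz)_S\big)\Big\},
$$
with arbitrary bounded measurable components $f_S$. It contains every ensemble of axis-aligned trees of depth $r$, and $\mathcal A_1$ is the additive model. Throughout,
$$
\alpha=\frac r{k-r}.
$$

**Our Contributions.** We prove that the distance to $\mathcal A_r$ can be as large as $d^{-s\alpha}$ (Theorem 3.2). A matching construction shows that this exponent cannot be improved on any manifold of bounded geometry, even if the target was not additive before the rotation (Theorem 3.4). The construction yields a linear least squares estimator with the intrinsic minimax exponent (Theorem 4.1). With it, DML is valid once $d$ exceeds an explicit power of $n$ (Theorem 5.1). Below that power, we exhibit a non-negligible bias (Proposition 5.2).

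## 2. Related Work

The closest results concern ridge functions on a Euclidean ball of dimension $k$. Sums of $N$ freely chosen ridge functions approximate $s$-smooth functions at rate $N^{-s/(k-1)}$ (Maiorov, 1999). For $r$-variate ridge functions the rate is $N^{-s/(k-r)}$ (Geuchen et al., 2024). Both proofs rest on spaces of polynomials, and our example on the sphere borrows their idea of counting dimensions. We obtain the same exponent on arbitrary smooth manifolds and without choosing any direction. Moreover, the $N=\binom dr$ overlapping subsets of only $d$ random directions do as well as $N$ freely chosen projections.

Averaging over random projections goes back to the turning bands method (Matheron, 1973) and underlies random Fourier features (Rahimi & Recht, 2007). Delbridge et al. (2020) prove that an additive kernel on $N$ random projections converges to a radial kernel at rate $N^{-1/2}$, and report faster convergence in experiments. Our construction starts from the same averaging identity. Needell et al. (2020) study random-feature networks on manifolds. Vempala (2012) shows that randomly rotated trees of growing depth adapt to intrinsic dimension, while we keep the depth fixed.

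Nagler & Langer (2026) extend neural network rates to compositional functions on sets of low Minkowski dimension. We know of no earlier sharp bounds for interaction models in rotated coordinates on general manifolds.

## 3. Properties of Rotated Representations

### 3.1. Geometry of the Representation

Since $d$ varies, the geometry must be controlled uniformly in $d$. Fix a compact connected smooth Riemannian manifold $M$ of dimension $k$, without boundary, with distance $\rho$ and a finite atlas. Fix constants $K_0,K_1,\ldots\ge1$.

**Assumption 3.1.** The representation takes values in $\iota(M)$, where $\iota:M\to\mathbb R^d$ satisfies $|\iota(x)-\iota(y)|\ge\rho(x,y)/K_0$. For each $j\ge0$, the partial derivatives of $\iota$ of order $j$ have Euclidean norm at most $K_j$. The law $P_Z$ has density at most $K_0$ on $M$.

We identify $M$ with $\iota(M)$ and call $f$ *$s$-smooth* if its Hölder norm of order $s>0$ is at most $K_0$. Constants $c,C$ may depend on $M$, the $K_j$ and other fixed parameters. They never depend on $d$, $n$ or the particular embedding.

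The representation is *normalized* if $|\iota|\equiv1$. Our upper bounds contain a loss parameter $\eta$. We call every $\eta\in(0,1)$ *admissible*, and also $\eta=0$ if the representation is normalized and $r\le k-2$.

A general ILT followed by a random rotation is covered by applying the results to the transformed embedding.

### 3.2. Non-Additivity under Rotations

The first result is a quantitative form of the non-invariance lemma. All proofs are in Appendix A.

**Theorem 3.2 (Lower Bounds).**

*(i) Let $Z$ be uniform on the unit sphere of $\mathbb R^{k+1}\times\{0\}\subset\mathbb R^d$, and fix $\delta\in(0,1)$. There is an $s$-smooth function $f(z)=c_0\nu^{-s}\cos(\nu z_1)$, with $\nu\asymp d^\alpha$, such that with probability at least $1-\delta$,*
$$
\inf_{a\in\mathcal A_r}\|f-a\|_{L_2(P_Z)}\ge c\,d^{-s\alpha}.
$$

*(ii) Suppose Assumption 3.1 holds and the density is at least $1/K_0$. Fix $A,\eta>0$. There is an $s$-smooth $f$, not depending on $Q$, such that with probability tending to one as $d\to\infty$,*
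$$
\|f-a\|_{L_2(P_Z)}\ge c\,d^{-s(\alpha+\eta)}
$$
*for every $a\in\mathcal A_r$ whose components are bounded by $d^A$.*

The target in (i) is both additive and 1-sparse in the original coordinates. Part (ii) shows that no choice of manifold avoids the loss.

### 3.3. Approximate Additivity under Rotations

The matching upper bound is attained in an explicit linear space.

**Definition 3.3 (Shifted Spline Model).** Fix a degree $p\ge0$, let $b\le d$, and put $h=b^{-\alpha}$. For each $r$-subset $S$ of $\{1,\dots,b\}$, draw an independent uniform offset $o_S\in[0,h)^r$. Let $\mathcal S_b\subset\mathcal A_r$ be the span, over all these $S$, of the tensor B-splines of degree $p$ in $(Qz)_S$ centered on the grid $o_S+h\mathbb Z^r$.

For $r=1$ and $p=0$, the elements of $\mathcal S_b$ are ensembles of decision stumps.

**Theorem 3.4 (Upper Bound).** *Suppose Assumption 3.1 holds, $f$ is $s$-smooth with $s<p+1+(k-r)/2$, and $\eta$ is admissible. Then for all $b\le d$,*
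$$
\mathbb E\inf_{a\in\mathcal S_b}\|f-a\|_{L_2(P_Z)}^2\le C\,b^{-2s\alpha(1-\eta)}.
$$

Taking $b=d$ and $p$ large shows that the exponent in Theorem 3.2 is optimal. With high probability the approximants have polynomially bounded components, so part (ii) is matched within its own class. For $r\le k-2$, part (i) is matched up to a constant. After a random rotation, the worst additive target is thus as hard as the worst smooth target, and both are close to $\mathcal A_r$.

The proof explains the exponent. One subset $S$ gives a nearly unbiased reconstruction of a function of frequency $\lambda$, with relative variance about $\lambda^{k-r}$. Distinct subsets have bounded cross moments, even when they share $r-1$ coordinates. Averaging therefore succeeds once $b^r\gg\lambda^{k-r}$, and repeating it on the residual gives the rate.

## 4. Estimation using Rotated Representations

Consider $n$ i.i.d. observations of $(QZ,Y)$, given $Q$, with $f(z)=\mathbb E[Y\mid Z=z]$. Let $\hat f$ be a least squares fit in $\mathcal S_b$, truncated to $[-K_0,K_0]$. Set
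$$
b=\min\Big\{d,\big\lceil(n/\log n)^{\frac1{\alpha(2s+k)}}\big\rceil\Big\},\qquad
\varepsilon_{n,d}(s)=\Big(\frac{\log n}n\Big)^{\frac s{2s+k}}+d^{-s\alpha}.
$$

**Theorem 4.1.** *Under the conditions of Theorem 3.4 and $\operatorname{Var}(Y\mid Z)\le K_0$,*
$$
\mathbb E\|\hat f-f\|_{L_2(P_Z)}^2\le C\,\varepsilon_{n,d}(s)^{2(1-\eta)}.
$$

Up to the logarithm, the first term of $\varepsilon_{n,d}$ is the minimax rate in dimension $k$ (Stone, 1982). The second is the price of restricting interactions to order $r$. It no longer affects the rate once $d\ge n^{(k-r)/(r(2s+k))}$. The estimator uses $k$ and $s$, but does not need to know the manifold.

## 5. Downstream Inference

Let $T\in\{0,1\}$ be the treatment, $g_t(z)=\mathbb E[Y\mid T=t,Z=z]$ and $m(z)=\mathbb P(T=1\mid Z=z)$. As in Schulte et al. (2025), the representation is assumed valid for adjustment, so that $\mathrm{ATE}=\mathbb E[g_1(Z)-g_0(Z)]$. The DML estimator $\widehat{\mathrm{ATE}}$ averages the score
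$$
\Gamma=g_1(Z)-g_0(Z)+\frac{T(Y-g_1(Z))}{m(Z)}-\frac{(1-T)(Y-g_0(Z))}{1-m(Z)},
$$
with nuisance functions cross-fitted over a fixed number of equally sized folds. Both $d$ and the distribution may depend on $n$.

### 5.1. Validity of DML with Additive Learners

**Theorem 5.1.** *Suppose Assumption 3.1 holds, $g_0,g_1$ are $s$-smooth, and $m$ is $s'$-smooth. Suppose also that $\epsilon\le m\le1-\epsilon$, $\mathbb E[Y^4\mid T,Z]\le K_0$ and $\sigma^2=\operatorname{Var}(\Gamma)\ge\epsilon$ for a fixed $\epsilon>0$. Fit $m$ and, within each treatment arm, $g_t$ as in Theorem 4.1, and clip $\hat m$ to $[\epsilon,1-\epsilon]$. If*
$$
\big(\varepsilon_{n,d}(s)\,\varepsilon_{n,d}(s')\big)^{1-\eta}=o(n^{-1/2})\tag{1}
$$
*for an admissible $\eta$, then $\sqrt n(\widehat{\mathrm{ATE}}-\mathrm{ATE})/\sigma\to\mathcal N(0,1)$ in distribution.*

For sufficiently large $d$, condition (1) becomes $(s/k)(s'/k)>1/4$. This is the condition that Schulte et al. (2025, Theorem 5.7) obtain for neural networks when the manifold is the bottleneck of their composition model.

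For $s=s'>k/2$, it suffices that $d$ exceed
$$
n^{(k-r)/(4rs)}\tag{2}
$$
by an arbitrarily small power of $n$. When $\eta=0$ is admissible, any diverging factor suffices. Stumps allow every $s<(k+1)/2$, and a larger smoothness can be lowered to that range. Hence **stump ensembles give valid inference whenever the nuisance functions have smoothness above $k/2$ and $d\ge\sqrt n$.**

### 5.2. Bias with Too Few Coordinates

Take $Z$ and $f$ from Theorem 3.2(i). Given $Z$, let $T$ and $Y$ be independent Bernoulli variables with mean $1/2+f(Z)$. Then $\mathrm{ATE}=0$ and $g_0=g_1=m$. The next result concerns learners whose three fits of this one function agree up to negligible noise.

**Proposition 5.2.** *Let $\hat m\in\mathcal A_r$ take values in $[\epsilon,1-\epsilon]$, and suppose $\|\hat g_t-\hat m\|_{L_2(P_Z)}=o_p(d^{-s\alpha})$ for $t=0,1$. With probability at least $1-\delta-o(1)$, the bias of the fitted score, given $Q$ and the fits, is at least $c\,d^{-2s\alpha}$.*

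This bias is at least of order $n^{-1/2}$ when $d$ is at most of the order (2).

## 6. Discussion

A generic rotation destroys exact additivity. On a manifold, however, the same rotation makes every smooth function approximately additive, and the exponent $rs/(k-r)$ describes both effects. A large ambient dimension therefore helps axis-aligned learners. Non-identifiability alone does not prevent them from delivering valid inference.

**Limitations and Future Research.** Outside the normalized case with $r\le k-2$, our bounds match only up to arbitrarily small powers. The constants may be large for realistic $k$, and badly conditioned ILTs worsen them. Proposition 5.2 does not cover a nonlinear link or active clipping applied to an additive fit.

Our estimator is least squares on a fixed dictionary. The results thus do not conflict with the poor performance of random forests and the linear lasso reported by Schulte et al. (2025). Nor do we obtain their faster rates under hierarchical composition structure. Whether greedy boosting attains the rate of Theorem 4.1 remains open.

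## A. Proofs and Additional Results

Let $q_j$ be the rows of $Q$ and $u_j(x)=\langle q_j,\iota(x)\rangle$. We write $\|\cdot\|$ for the norm of $L_2(M)$. The Sobolev inner products of $H^j(M)$ are defined by coordinate derivatives and a partition of unity. The letter $N$ denotes a fixed integer, taken as large as needed, and the lemmas assume that $d$ exceeds a constant.

By Assumption 3.1, the preimage under $\iota$ of a ball of radius $\kappa$ has volume at most $C\kappa^k$. Hence $\int|\iota(x)-\iota(y)|^{-a}dx\le C$ for $0\le a<k$. We also use Schur's test: if $|\mathcal K|$ is symmetric, then
$$
\iint|\mathcal K(y,y')w(y)w(y')|\,dy\,dy'\le\|w\|^2\sup_y\int|\mathcal K(y,y')|\,dy'.
$$

### A.1. Random Rotations

**Lemma A.1.**

*(a) Fix $a,a'$ and let $e_1,\dots,e_{a'}$ be orthonormal. The matrix $X=(\langle q_i,e_j\rangle)_{i\le a,j\le a'}$ has a $C^N$ density whose derivatives up to order $N$ are bounded by $Ce^{-|X|^2/8}$. As $d\to\infty$, the density converges pointwise to the standard Gaussian density.*

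*(b) Let $|S|\le2r$, and let $\pi=\prod_l\langle q_{i_l},w_l\rangle$ have boundedly many factors, with $i_l\in S$. For all vectors $v_j$,*
$$
\Big|\mathbb E\Big[\pi\exp\Big(\mathrm i\sum_{j\in S}\langle q_j,v_j\rangle\Big)\Big]\Big|\le C\big(1+\max_j|v_j|\big)^{-N}\prod_l|w_l|.
$$

*(c) Each fixed moment of $\|u_j\|_{C^N}$ is bounded.*

*Proof.* (a) The density is $c_dD(X)^{(d-a-a'-1)/2}$ on $\{XX^\top\prec d\,\mathrm{Id}\}$, where $D(X)=\det(\mathrm{Id}-XX^\top/d)$ and $c_d\to(2\pi)^{-aa'/2}$ (Eaton, 1989, Chapter 7). On this set $D\le e^{-|X|^2/d}$, and each derivative of $D$ of positive order is $O((1+|X|)^{2a}/d)$. The chain rule gives the bound. The derivatives of the density vanish at the boundary, and $D^{d/2}\to e^{-|X|^2/2}$.

(b) All the vectors involved lie in a subspace of bounded dimension. Apply (a) to a basis of it and integrate by parts $N$ times.

(c) Combine Sobolev embedding, Minkowski's inequality and the moment bounds implied by (a). ∎

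**Lemma A.2.** *There are $\delta_0>0$ and decreasing events $G_j$, $0\le j\le\delta_0d$, determined by $q_1,\dots,q_j$, with $\mathbb P(G_j^c)\le Ce^{-cd}$ and the following property. On $G_j$ and given these rows, $u_{j+1},\dots,u_d$ are the randomly rotated coordinates of an embedding $\iota_j:M\to\mathbb R^{d-j}$ that obeys the geometric bounds of Assumption 3.1 with doubled constants. If $\iota$ is normalized, then for all $x,y,y'$ and $\tau\in[0,1]$,*
$$
|\iota_j(x)-\tau\iota_j(y)-(1-\tau)\iota_j(y')|\ge c\big(\tau\rho(x,y)^2+(1-\tau)\rho(x,y')^2\big).\tag{3}
$$

*Proof.* Let $P_j$ project onto the span of the first $j$ rows. Put
$$
\iota_j=\sqrt{d/(d-j)}\,(\mathrm{Id}-P_j)\iota,\qquad G_j=\{\|P_j\iota\|_{C^2}\le\epsilon_0\}.
$$
The remaining rows of $U$ form a Haar frame of the orthogonal complement. For small $\epsilon_0$, the geometric bounds hold on $G_j$.

For a unit vector $e$,
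$$
\mathbb E|P_je|^{2l}=\prod_{i=0}^{l-1}\frac{j+2i}{d+2i}\le\Big(\frac{j+2l}d\Big)^l.
$$
Take $l=\lfloor\delta_0d\rfloor$. Sobolev embedding and the inequalities of Minkowski and Markov give $\mathbb P(G_j^c)\le(C\delta_0/\epsilon_0^2)^l\le2^{-l}$ for small $\delta_0$.

For (3), write $D(F)=F(x)-\tau F(y)-(1-\tau)F(y')$, and let $R$ be the bracket on the right of (3). If $|\iota|\equiv1$, then $|D(\iota)|\ge\langle\iota(x),D(\iota)\rangle\ge cR$. Let $v,v'$ be the initial velocities of minimizing geodesics from $x$ that reach $y,y'$ at time one, and put $\bar v=\tau v+(1-\tau)v'$. Taylor's formula gives
$$
|D(F)+dF_x\bar v|\le C\|F\|_{C^2}R.
$$
With $F=\iota$, this yields $|\bar v|\le C|D(\iota)|$. With $F=P_j\iota$, it then yields $|D(P_j\iota)|\le C\epsilon_0|D(\iota)|$. For small $\epsilon_0$, (3) follows. ∎

### A.2. Proof of Theorem 3.2

**(i) The sphere.** Let $\mathcal H_l$ be the space of spherical harmonics of degree $l$. Its dimension is at least $\binom{l+k-1}{k-1}$.

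A function of $u_S$ is invariant under the orthogonal maps of $\mathbb R^{k+1}$ that fix a certain $r$-dimensional subspace pointwise. So is its projection onto $\mathcal H_l$. The invariant polynomials are generated by $r$ linear forms and $|z|^2$, so the invariant part of $\mathcal H_l$ has dimension $\binom{l+r-1}{r-1}$. The projection $V_l$ of $\mathcal A_r$ onto $\mathcal H_l$ therefore satisfies
$$
\frac{\dim V_l}{\dim\mathcal H_l}\le Cd^rl^{r-k}\le\frac\delta2\qquad\text{for }l\ge l_0:=\lceil C_\delta d^\alpha\rceil.
$$

The law of $V_l$ is rotation invariant and $\mathcal H_l$ is irreducible. For $l\ge l_0$, the expected projector onto $V_l$ is thus a scalar of size at most $\delta/2$. Write $f=\sum_lf_l$ with $f_l\in\mathcal H_l$. By Markov's inequality, with probability at least $1-\delta$,
$$
\inf_{a\in\mathcal A_r}\|f-a\|^2\ge\sum_{l\ge l_0}\big(\|f_l\|^2-\|P_{V_l}f_l\|^2\big)\ge\frac12\Big\|f-\sum_{l<l_0}f_l\Big\|^2.
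$$

Take $\nu=8\pi l_0$, and take $c_0$ so small that $f$ has Hölder norm at most $1/4$. The sum $\sum_{l<l_0}f_l$ is a polynomial in $z_1$ of degree less than $l_0$. It keeps one sign on at least $3l_0$ of the $4l_0$ periods of $f$ in $[-1/2,1/2]$. On each of these periods, its mean squared distance from $f$ is at least $c_0^2\nu^{-2s}/4$. The density of $z_1$ is bounded below on this interval, which proves (i).

**(ii) General manifolds.** Work in a coordinate cube $[0,1]^k$. Let $\Lambda\asymp d^{\alpha+\eta}$ be a power of two and $D=d^{\eta/(2k)}$. Fix $\varphi\in C_c^\infty((0,1)^k)$ with $\int\varphi^2=1$, and let $\varphi_i(x)=\varphi(\Lambda x-i)$ be the resulting $\Lambda^k$ disjoint bumps. Define $\mathbf c(a)=(\Lambda^k\int a\varphi_i)_i$. By Bessel's inequality,
$$
\|a\|^2_{L_2(P_Z)}\ge c\Lambda^{-k}|\mathbf c(a)|^2.\tag{4}
$$
By Lemma A.1(c), the event $E=\{\max_j\|u_j\|_{C^{N+1}}\le D\}$ has probability tending to one. We show that on $E$, the vectors $\mathbf c(a)$ lie near a subspace of small dimension.

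*Subdivision.* Fix $S$. Call a dyadic cube with side $\theta$ and center $x_0$ *good* if the smallest singular value of $du_S(x_0)$ is at least $C_0D\theta$.

If an $r\times k$ matrix has a singular value below $v$, then some row lies within $\sqrt r\,v$ of the span of the others. By Lemma A.1(a) and the uniform injectivity of $d\iota$, a cube therefore fails to be good with probability at most $C(D\theta)^{k-r+1}$.

Subdivide $[0,1]^k$, stopping at good cubes or at side $1/\Lambda$. Every proper stopped cube has a parent that is not good. The expected number of stopped cubes of side $\theta$ is thus at most $CD^k\theta^{1-r}$.

*One stopped cube.* A cube of side $1/\Lambda$ carries a single entry of $\mathbf c$. On a good cube, put $H=du_S(x_0)$ and
$$
\tilde u(y)=\theta^{-1}(HH^\top)^{-1/2}\big(u_S(x_0+\theta y)-u_S(x_0)\big),\qquad y\in[-\tfrac12,\tfrac12]^k.
$$
The matrix $d\tilde u(0)$ has orthonormal rows. On $E$, the derivatives of orders $2,\dots,N+1$ are at most $C/C_0$. For large $C_0$, it follows that $\tilde u$ is bounded and $|\nabla(\omega\cdot\tilde u)|\ge|\omega|/2$ for all $\omega\in\mathbb R^r$.

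Write a component bounded by one as a function of $\tilde u$, and expand it in a Fourier series on a fixed box containing the range of $\tilde u$. The coefficients are bounded by one. The series can be integrated termwise against the bumps, because $\tilde u$ is a submersion.

Integration by parts bounds the entries of $\mathbf c(e^{\mathrm i\omega\cdot\tilde u})$ in this cube by $C(\theta\Lambda/|\omega|)^N$. Discarding all $|\omega|>D\theta\Lambda$ changes each entry by at most $C\Lambda^rD^{r-N}$. The retained frequencies span at most $C(D\theta\Lambda)^r$ dimensions.

*Conclusion.* Summing these spaces over all cubes and all $S$ gives a subspace $\mathcal W\subset\mathbb R^{\Lambda^k}$ with
$$
\mathbb E[1_E\dim\mathcal W]\le Cd^r\sum_\theta D^k\theta^{1-r}(D\theta\Lambda)^r\le Cd^rD^{k+r}\Lambda^r=o(\Lambda^k).
$$
If the components of $a$ are bounded by $d^A$, then $\mathbf c(a)$ lies entrywise within $Cd^{A+r}\Lambda^rD^{r-N}$ of an element of $\mathcal W$. For large $N$, this is $o(\Lambda^{-s})$.

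For uniform random signs $\sigma$, the mean of $|P_{\mathcal W}\sigma|^2$ is $\dim\mathcal W$. Hence some deterministic sign vector satisfies $\operatorname{dist}(\sigma,\mathcal W)\ge\Lambda^{k/2}/2$ with probability tending to one. For small $c_0$, the function $f=c_0\Lambda^{-s}\sum_i\sigma_i\varphi_i$ is $s$-smooth, and $\mathbf c(f)=c_0\Lambda^{-s}\sigma$. Applying (4) to $f-a$ gives $\|f-a\|_{L_2(P_Z)}\ge c\Lambda^{-s}$. ∎

### A.3. Auxiliary Results

Fix an integer $j_0\ge s+2$. Let $J(y)\,dy$ be the volume measure induced by $\iota$. For $|S|=r$, define the radial function
$$
\Psi(v)=\mathbb E\int_{[1,2]^r}e^{\mathrm i\omega\cdot(Qv)_S}\,d\omega,
$$
and let $\gamma$ be its integral over a $k$-dimensional subspace. By Lemma A.1 and dominated convergence,
$$
\gamma\to\int_{\mathbb R^k}\int_{[1,2]^r}e^{-|\omega|^2|v|^2/2}\,d\omega\,dv>0\qquad(d\to\infty).
$$
For a real function $w$ and $\lambda\ge2$, put
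$$
F_S(x)=\frac{\lambda^k}\gamma\int_M\int_{[1,2]^r}e^{\mathrm i\lambda\omega\cdot(u_S(x)-u_S(y))}\,d\omega\;w(y)J(y)\,dy.\tag{5}
$$
This depends on $x$ only through $u_S(x)$.

**Lemma A.3 (Mean).** *For $j\le j_0$,*
$$
\|\mathbb EF_S-w\|_{H^j}\le C\big(\lambda^{-1/2}\|w\|_{H^j}+\lambda^{-1}\|w\|_{H^{j+1}}\big).
$$

*Proof.* By a partition of unity, assume that $w$ is supported in a coordinate ball $O$ whose triple $3O$ lies in the chart. By Lemma A.1(b), $\Psi$ and its derivatives are $O((1+|v|)^{-N})$. Outside $2O$, the function $\mathbb EF_S$ and its derivatives up to order $j_0$ are therefore $O(\lambda^{-1}\|w\|)$. On $3O$, in coordinates,
$$
\mathbb EF_S(x)=\frac1\gamma\int\Psi(D_\lambda)\,(wJ)(x+v/\lambda)\,dv,\qquad D_\lambda=\lambda\big(\iota(x+v/\lambda)-\iota(x)\big).
$$

Let $D_\infty=d\iota_xv$. Both $D_\lambda$ and $D_\infty$ have norm at least $c|v|$ and $x$-derivatives of size $O(|v|)$. Their difference and its $x$-derivatives are $O(|v|^2/\lambda)$. The $x$-derivatives of $\Psi(D_\lambda)-\Psi(D_\infty)$ up to order $j_0$ are thus bounded by
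$$
C\min\big\{\lambda^{-1}(1+|v|)^{j_0+2},(1+|v|)^{j_0-N}\big\}\le C\lambda^{-1/2}(1+|v|)^{-k-1}.
$$

By Minkowski's inequality, replacing $D_\lambda$ by $D_\infty$ costs $C\lambda^{-1/2}\|w\|_{H^j}$. Next replacing $(wJ)(x+v/\lambda)$ by $(wJ)(x)$ costs $C\lambda^{-1}\|w\|_{H^{j+1}}$. What remains is $w(x)$, since $\int\Psi(d\iota_xv)\,dv=\gamma/J(x)$. ∎

The next lemma is a simple form of a volume estimate of Yomdin (1987).

**Lemma A.4.** *Let $\phi:[0,1]^a\to\mathbb R^d$ have derivatives of each order bounded by fixed constants. For fixed $\beta>0$ and all $\kappa\in(0,1)$,*
$$
\int_{\{|\phi|\le\kappa\}}|\partial_1\phi\wedge\dots\wedge\partial_a\phi|\le C\kappa^{a-\beta}.
$$

*Proof.* Split the domain into $O(\kappa^{-\beta})$ cubes of side at most $\kappa^{\beta/a}$. On each cube, replace $\phi$ by a Taylor polynomial of bounded degree with $C^1$ error $O(\kappa^a)$. This changes the integrand by $O(\kappa^a)$ and the radius to $C\kappa$.

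The polynomial takes values in a space of bounded dimension. In orthonormal coordinates on that space, the integrand is at most a sum of boundedly many absolute $a\times a$ minors. By Bézout's theorem, the map to $\mathbb R^a$ corresponding to a minor has boundedly many regular preimages of any point. The area formula then bounds the contribution of each cube by $C\kappa^a$. ∎

**Lemma A.5 (Second Moments).** *Let $j\le j_0$.*

*(a) If $S\ne S'$, then $|\mathbb E\langle F_S,F_{S'}\rangle_{H^j}|\le C\lambda^{2j}\|w\|^2$.*

*(b) If $\iota$ satisfies (3) and $r\le k-2$, then $\mathbb E\|F_S\|_{H^j}^2\le C\lambda^{2j+k-r}\|w\|^2$.*

*(c) In general, $\mathbb E\|F_S\|_{H^j}^2\le C_\beta\lambda^{2j+k-r+2+\beta}\|w\|_{H^{-1}}^2$ for every $\beta>0$.*

*Parts (b) and (c) remain true if $d\omega$ in (5) is multiplied by a deterministic weight $\chi(\omega)$ with $|\chi|\le1$.*

*Proof.* Expand the inner product as an integral over $x,y,y',\omega,\omega'$. Derivatives in $x$ produce a factor at most $\lambda^{2j}$ and polynomial prefactors covered by Lemma A.1(b). We never differentiate in $\omega$ or $\omega'$, so a bounded weight has no effect.

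**(a)** Apply Lemma A.1(b), using one index in $S\setminus S'$ and one in $S'\setminus S$. The expected integrand is at most
$$
C\lambda^{2j+2k}(1+\lambda\rho(x,y))^{-k-1}(1+\lambda\rho(x,y'))^{-k-1}|w(y)w(y')|.
$$
Integrate over $x$ and apply Schur's test.

**(b)** Put $\Delta=\iota(x)-\iota(y)$, and write $\omega=(1+\tau)\omega'+\zeta$ with $\zeta\perp\omega'$. Then $\tau\in[-1/2,1]$ and $d\omega=|\omega'|\,d\tau\,d\zeta$. The phase is $\lambda\langle Q_S,V\rangle$, where $Q_S$ consists of the rows in $S$ and
$$
V=\omega\otimes\Delta-\omega'\otimes(\iota(x)-\iota(y'))=\omega'\otimes\phi+\zeta\otimes\Delta,\qquad\phi=\tau\Delta+\iota(y')-\iota(y).
$$
The expected kernel is bounded by $C\lambda^{2j+2k}(1+\lambda|V|)^{-N}$, which is symmetric in $(y,\omega)$ and $(y',\omega')$.

If $|V|\le\kappa$, then $|\phi|\le\kappa$ and $|\zeta|\le\kappa/|\Delta|$. For fixed $x,y,\omega',\tau$, the set of such $(y',\zeta)$ has measure at most
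$$
C\kappa^k(\kappa/|\Delta|)^{r-1}.\tag{6}
$$
Integrate over $\tau,\omega',x$, and sum over $\kappa=2^i/\lambda$, $i\ge0$, with weights $2^{-iN}$. Without using (3), Schur's test gives
$$
\mathbb E\|F_S\|_{H^j}^2\le C\lambda^{2j+k-r+1}\|w\|^2.\tag{7}
$$

Now use (3), with $y$ as the first point if $\tau\ge0$ and with $y'$ as the first point if $\tau<0$. In both cases $|\phi|\ge c|\tau||\Delta|^2$. Thus $\tau$ is confined to an interval of length $C\kappa/|\Delta|^2$. The integral of (6) is then at most $C\kappa^{k+r}\int|\Delta|^{-r-1}dx\le C\kappa^{k+r}$, which proves (b).

**(c)** Let $v$ solve $(1-\nabla^2)v=wJ$, where $\nabla^2$ is the Laplacian of $M$. Then $\|v\|_{H^1}\le C\|w\|_{H^{-1}}$. A partition of unity writes $wJ\,dy$ as a finite sum of terms $W\,dy$ and $\partial_iW\,dy$, each supported in a coordinate cube, with $\|W\|\le C\|w\|_{H^{-1}}$. Terms of the first kind are covered by (7).

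For a term $\partial_iW$, integrate by parts in $y$ and $y'$. The second moment becomes $\lambda^{2j+2k+2}\iint\mathcal K(y,y')W(y)W(y')$ with $\mathcal K$ Hermitian. The kernel $\mathcal K$ is a bounded combination of terms
$$
\iiint\mathbb E\big[\pi\,\lambda^{-1}\partial_{y_i'}e^{\mathrm i\lambda\langle Q_S,V\rangle}\big]\,dx\,d\omega\,d\omega',\tag{8}
$$
where $\pi$ is a prefactor as in Lemma A.1(b), smooth in $x$. By Schur's test, it suffices to show $\sup_y\int|\mathcal K|\,dy'\le C\lambda^{-k-r+\beta}$.

Set $\kappa=\lambda^{\beta'-1}$ for a small $\beta'>0$. All bounds below contain the factor $(1+\lambda|V|)^{-N}$, so the region $|V|>\kappa$ is negligible. By (6), the range $|\tau|\le1/\lambda$ contributes $O(\kappa^{k+r})$.

For $|\tau|>1/\lambda$, decompose $\partial_i\iota(y')=e_\parallel+e_\perp$ into its parts tangent and normal to the manifold at $\iota(x)$. Let $\xi$ be the vector field in $x$ with $d\iota_x\xi=e_\parallel$. It has bounded $C^1$ norm, and
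$$
(\partial_{y_i'}-\tau^{-1}\xi)V=\omega'\otimes e_\perp-\tau^{-1}\zeta\otimes e_\parallel.
$$
In (8), write $\partial_{y_i'}=(\partial_{y_i'}-\tau^{-1}\xi)+\tau^{-1}\xi$, and integrate the last term by parts in $x$. By Lemma A.1(b), the new integrand is at most
$$
C\Big(|e_\perp|+\frac{|\zeta|+\lambda^{-1}}{|\tau|}\Big)(1+\lambda|V|)^{-N}.
$$
On $\{|V|\le\kappa\}$, this is bounded by
$$
C|e_\perp|\,1\{|\tau||\Delta|>\kappa\}+\frac{C\kappa}{|\tau||\Delta|}.\tag{9}
$$
By (6) and $r<k$, the second term of (9) integrates to $O(\kappa^{k+r}\log\lambda)$.

For the first term, fix $\tau$ and a dyadic range $D/2<|\Delta|\le D$ with $|\tau|D>\kappa$. The condition $|\phi|\le\kappa$ forces $|\iota(y')-\iota(y)|\le2|\tau|D$. The $k-1$ coordinates of $y'$ other than $y'_i$ therefore range over a set of measure at most $C(|\tau|D)^{k-1}$.

With these coordinates fixed, the map $(x,y_i')\mapsto\phi$ has Jacobian $|\tau|^kJ(x)|e_\perp|$. Lemma A.4, applied in each chart, gives
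$$
\iint|e_\perp|\,1\{|\phi|\le\kappa\}\,dx\,dy_i'\le C|\tau|^{-k}\kappa^{k+1-\beta'}.
$$
The integral over $\zeta$ contributes $C(\kappa/D)^{r-1}$. The product of these three bounds is $C\kappa^{k+r-\beta'}D^{k-r}/|\tau|$. Summing over $D$ and integrating over $\tau$ gives $O(\kappa^{k+r-\beta'}\log\lambda)$. For small $\beta'$, this is $O(\lambda^{-k-r+\beta})$. ∎

### A.4. Proof of Theorem 3.4

The claim is trivial for bounded $b$, so assume that $b$ is large. Since the density is bounded, it suffices to work in $L_2(M)$.

Let $\mu_i\ge1$ be the eigenvalues of $(1-\nabla^2)^{1/2}$, and let $\Pi_\mu$ project onto the eigenfunctions with $\mu_i\le\mu$. We use the standard Jackson bound $\|f-\Pi_\mu f\|\le C\mu^{-s}$. For a function $R$ with coefficients $R^{(i)}$ in this basis, define
$$
\|R\|_\mu^2=\sum_i\max(1,\mu_i/\mu)^{2j_0}|R^{(i)}|^2\asymp\|R\|^2+\mu^{-2j_0}\|R\|_{H^{j_0}}^2.
$$
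This norm decreases in $\mu$.

**Allocation of coordinates.** The construction has $L$ stages. Put $\Lambda=2^L$ and $\theta=\frac12\min\{1,\,k-r+2p+2-2s\}>0$. Let $B$ be a large constant if $\eta=0$, and let $B=\Lambda^\beta$ with small $\beta\in(0,1)$ otherwise. Stage $l$ uses $I$ fresh blocks of $b_l$ rows each, where
$$
I=\lceil B^{2j_0+k+4}\rceil,\qquad b_l=r\Big\lceil\big(\Lambda^{k-r}2^{-\theta(L-l)}\big)^{1/r}\Big\rceil.
$$
Then $\binom{b_l}r\ge\Lambda^{k-r}2^{-\theta(L-l)}\ge2^{l(k-r)}$ and $\sum_lb_l\le C\Lambda^{1/\alpha}$.

Choose $L$ maximal subject to $I\sum_lb_l\le\delta_0b$ and $B\Lambda h\le1$. If $\beta$ is small enough, then $\Lambda\ge c\,b^{\alpha(1-\eta)}$.

**One stage.** Start from $a_0=0$, and write
$$
R_l=\Pi_{2^l}f-a_l,\qquad x_l^2=\mathbb E\|R_l\|_{2^l}^2.
$$
Stage $l$ approximates $w_l=\Pi_{2^l}R_{l-1}$, which is determined by earlier rows. We split it into pieces as follows.

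- If $\eta=0$, there is one piece $w=w_l$, with $\mu=2^l$.
- Otherwise, the pieces are the orthogonal bands $w=(\Pi_\mu-\Pi_{\mu/2})w_l$ for $\mu=1,2,\dots,2^l$. They satisfy $\|w\|_{H^{-1}}\le C\|w\|/\mu$.

The number of pieces is at most $P$, with $P=1$ and $P=L+1$ respectively. In both cases we may assume that $P/B$ is below any given constant.

For each piece, take $\lambda=B\mu$. In a block preceded by $i$ rows, form (5) with the embedding $\iota_i$ of Lemma A.2, and average $\operatorname{Re}F_S$ over all $r$-subsets of the block. If $G_i$ fails, use $w$ in place of this average. Let $\hat w$ be the mean over the $I$ blocks.

Conditionally on the preceding rows, and on $G_i$, Lemma A.5(b) or (c) gives
$$
\mathbb E\|F_S\|_{H^j}^2\le C\lambda^{2j}B^{k+3}\mu^{k-r}\|w\|^2.\tag{10}
$$
Together with Lemma A.5(a), this bounds the conditional second moment of a block average in $\|\cdot\|_\mu$ by $CB^{2j_0+k+3}\|w\|^2$. By Lemma A.3, its conditional mean is within $CB^{-1/2}\|w\|$ of $w$ in the same norm. The centered block averages are martingale differences, so
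$$
\mathbb E\|\hat w-w\|_\mu^2\le C\big(B^{-1}+B^{2j_0+k+3}/I\big)\mathbb E\|w\|^2\le CB^{-1}\mathbb E\|w\|^2.
$$
Let $\hat w_l$ be the sum of the $\hat w$ over the pieces, and set $a_l=a_{l-1}+\hat w_l$. Then
$$
\mathbb E\|\hat w_l-w_l\|_{2^l}^2\le C(P/B)\,x_{l-1}^2\le4^{-j_0}x_{l-1}^2.
$$

**Iteration.** We have
$$
R_l=(\Pi_{2^l}-\Pi_{2^{l-1}})f+(\mathrm{Id}-\Pi_{2^l})R_{l-1}+(w_l-\hat w_l).
$$
The norm $\|\cdot\|_{2^l}$ of the middle term is at most $2^{-j_0}\|R_{l-1}\|_{2^{l-1}}$. Hence $x_l\le C2^{-ls}+2^{1-j_0}x_{l-1}$. Since $j_0\ge s+2$, induction gives $x_l\le C2^{-ls}$. In particular, $\mathbb E\|f-a_L\|^2\le C\Lambda^{-2s}$.

**Passage to splines.** Let $N_p$ be the centered cardinal B-spline, with Fourier transform $\hat N_p(\xi)=(\sin(\xi/2)/(\xi/2))^{p+1}$. For $|\xi|\le2$, Poisson summation gives
$$
\frac1{\hat N_p(\xi)}\sum_{j\in\mathbb Z}e^{\mathrm i\xi j}N_p(v-j)=e^{\mathrm i\xi v}\big(1+\chi(\xi,v)\big).
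$$
Here $\chi$ is 1-periodic in $v$ with mean zero, and its other Fourier coefficients have modulus $|\xi/(\xi+2\pi j)|^{p+1}$. Thus $|\chi|\le C|\xi|^{p+1}$ for $p\ge1$. The same bound holds for $p=0$, since the sum then just rounds $v$ to the nearest integer.

Apply the tensor product of this identity to each factor $e^{\mathrm i\lambda\omega\cdot u_S(x)}$ in (5), with $v=(u_S(x)-o_S)/h$ and $\xi=\lambda h\omega$. This replaces $F_S$ by a spline. Given $Q$, the resulting errors have mean zero and are independent across subsets $S$, so their second moments add.

For fixed $x$, the vector $v$ is uniform modulo one and independent of $Q$. By Fubini's theorem, the second moment of one error is therefore an average of second moments of (5) with deterministic weights of modulus at most $C(\lambda h)^{p+1}$. At stage $l$ we have $\lambda h\le2^{l-L}$. By the weighted form of (10), this stage contributes at most
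$$
\frac{CPB^{k+3}2^{l(k-r)}}{I\binom{b_l}r}\,2^{-(L-l)(2p+2)}x_{l-1}^2\le C\Lambda^{-2s}\,2^{-(L-l)(k-r+2p+2-2s-\theta)}.
$$
By the choice of $\theta$, the sum over $l$ is $O(\Lambda^{-2s})$.

If all the events $G_i$ hold, the resulting function belongs to $\mathcal S_b$. Otherwise use the zero function, at a cost of $Ce^{-cd}$. This proves the theorem.

Finally, $F_S$ and its spline replacement are bounded by $C\lambda^k\|w\|$, with $\lambda\le d^\alpha$. All components are therefore at most $d^{k\alpha+1}$ with probability tending to one. ∎

### A.5. Proof of Theorem 4.1

We use Theorem 11.3 of Györfi et al. (2002). For a bounded regression function and bounded conditional variance, truncated least squares in a linear space $\mathcal S$ satisfies
$$
\mathbb E\|\hat f-f\|_{L_2(P_Z)}^2\le C\,\frac{(1+\log n)\dim\mathcal S}n+8\inf_{a\in\mathcal S}\|a-f\|_{L_2(P_Z)}^2.
$$
Apply this conditionally on $Q$ and the offsets. For each $S$, at most $\prod_{j\in S}(C+2\|u_j\|_\infty/h)$ splines are nonzero on $M$. By Lemma A.1(c), the expected dimension of $\mathcal S_b$ on $M$ is at most $Cb^rh^{-r}=Cb^{k\alpha}$. Theorem 3.4 and the choice of $b$ give the result. ∎

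### A.6. Proofs of Theorem 5.1 and Proposition 5.2

Let $\hat\Gamma$ be the score with fitted nuisance functions, evaluated at a new observation. Given $Q$ and the fits,
$$
\mathbb E\hat\Gamma-\mathrm{ATE}=\int(\hat m-m)\Big(\frac{\hat g_1-g_1}{\hat m}+\frac{\hat g_0-g_0}{1-\hat m}\Big)dP_Z.\tag{11}
$$

**Theorem 5.1.** With probability tending to one, each arm of each training sample has at least $cn$ observations. By overlap, the covariate law in an arm has density between $\epsilon$ and $1/\epsilon$ with respect to $P_Z$. Theorem 4.1 therefore applies to all three fits, and (1) makes (11) of order $o_p(n^{-1/2})$.

The conditional second moment of $\hat\Gamma-\Gamma$ is at most a constant times the sum of the squared nuisance errors. This is $o_p(1)$, because (1) forces $d\to\infty$. Chebyshev's inequality in each fold gives
$$
\widehat{\mathrm{ATE}}=\frac1n\sum_{i=1}^n\Gamma_i+o_p(n^{-1/2}).
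$$
The scores have bounded fourth moments and variance at least $\epsilon$, so Lyapunov's theorem applies. ∎

**Proposition 5.2.** Put $D=\|\hat m-m\|_{L_2(P_Z)}$. Since $g_0=g_1=m$ and $1/\hat m+1/(1-\hat m)\ge4$, the right side of (11) is at least
$$
4D^2-\frac D\epsilon\sum_{t=0}^1\|\hat g_t-\hat m\|_{L_2(P_Z)}.
$$
By Theorem 3.2(i), $D\ge cd^{-s\alpha}$ with probability at least $1-\delta$. On this event the subtracted term is $o_p(D^2)$. ∎
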